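\documentclass[12pt, draftcls]{IEEEtran}
\onecolumn
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rv}[1]{\mathbf{#1}}
\newcommand{\stmt}[1]{\par\medskip\textbf{\textit{#1:}}}
\newcommand{\defn}[2]{\par\medskip\textit{Definition #1:} \textbf{(#2)}}

\begin{document}

\title{The Worst-Case Cost of Uniform Sensor Placement for Intruder Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intruder is equally likely to be at any of $N$ points. It is to be located by $kN$ identical, conditionally independent sensors, each of which observes one point. We study the supremum $R(N,k)$, over all sensors with finitely many outputs, of the ratio of the error probability of the uniform placement to that of an optimal placement. We prove that $R(N,1)\le 2$ for $N\ge4$, and that $R(N,k)$ is finite exactly when $k\le N-2$. Let $W=\ln N/\ln\ln N$. As $N\to\infty$, the ratio is asymptotic to $k+1$ if $k\le W$, to $k/\lceil x\rceil$ if $k/W$ has a finite noninteger limit $x$, and to the larger of $W$ and $\binom N2/\binom{N-k}2$ if $k/W\to\infty$ and $k\le N-2$. In all three ranges, binary sensors that never miss are asymptotically the worst case.
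\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} division of a fixed measurement budget among equally plausible alternatives is a basic question in detection, search, and statistical selection. Equal division is the usual default, since it requires no knowledge of the quality of the measurements. It is known that this default can be suboptimal. The subject of this paper is how much it can cost.

We work in the framework of Malik, Martins, and Swami \cite{MMS}, where $M\le N$ identical binary sensors are placed on $N$ points in order to locate a uniformly distributed intruder. Their Theorem 4.1 says that for $M=N$ the placement $(2,1,\ldots,1,0)$ is always at least as good as $(1,\ldots,1)$. For searches without false alarms, the benefit of leaving a point unobserved goes back to Tognetti \cite{Tognetti} and Kadane \cite{Kadane}. The benefit of concentrating a budget on some of many identical alternatives is also known in Bayesian selection \cite{FP} and in Gaussian variance allocation \cite{Leme}. For fixed $N$ and fixed observation laws, the best error exponent as $M\to\infty$ follows from the open-loop formula of Nitinawarat, Atia, and Veeravalli \cite{NAV}. To our knowledge, the worst-case loss of the uniform placement at a given $(M,N)$ has not been determined.

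We ask how far Theorem 4.1 of \cite{MMS} can be strengthened, allowing every competing placement, every sensor with finitely many outputs, and every budget $M=kN$. Let $R(N,k)$ be the supremum of the factor by which another placement can reduce the error probability of $(k,\ldots,k)$. For $M=N\ge4$ we prove that \emph{no placement does better than to halve it}. The constant $2$ is sharp at $N=4$ and as $N\to\infty$. For larger budgets, with $W=\ln N/\ln\ln N$ and $N\to\infty$, we prove
\[
R(N,k)\sim
\begin{cases}
k+1, & 1\le k\le W,\\[1mm]
\dfrac{x}{\lceil x\rceil}\,W, & k/W\to x\in(0,\infty),\ x\text{ not an integer},\\[3mm]
\max\Big\{W,\ \dfrac{N(N-1)}{(N-k)(N-k-1)}\Big\}, & k/W\to\infty,\ k\le N-2 .
\end{cases}
\]
We also prove that $R(N,N-2)=\binom N2$, and that $R(N,k)=\infty$ for $k\ge N-1$. The loss therefore grows linearly at first, then follows a sawtooth, and then stays near $\ln N/\ln\ln N$ until the budget is almost $N^2$. At the jumps of the sawtooth, where $k/W$ tends to a positive integer from above, our bounds determine $R(N,k)$ only within a factor $2+o(1)$.

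The examples that achieve these values use the binary sensors of \cite{MMS} with detection probability one. Most of the work lies in the matching lower bound on the error probability, which is multiplicative and so remains informative when errors are rare. Its main tool is a thinning inequality: one more sensor at every point is worth at least as much as the random deletion of a certain fraction of the competing points. In one range of $k$ we also adapt the classical techniques of Gallager \cite{Gallager} and of Shannon, Gallager, and Berlekamp \cite{SGB}.

\textbf{Our notation is as follows:}
\begin{itemize}
\item Vectors carry a bar, and $\bar k=(k,\ldots,k)$ is the uniform placement on $N$ points.
\item Bold capitals denote random variables, and $\E[\rv X;A]$ is the expectation of $\rv X$ times the indicator of $A$.
\item We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Integrals without limits are over $t\in(0,\infty)$.
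\item Unless another limit is named, $O$, $o$, and $\sim$ refer to $N\to\infty$.
\end{itemize}

Section II contains definitions, and Section III sets up the problem. Section IV compares uniform placements of different sizes. The main results are stated and proved in Section V. Examples and conclusions follow in Sections VI and VII.

\section{Technical Preliminaries}

Four definitions are used throughout.

\defn{2.1}{Sensor Model} A sensor model is a pair $(Q_1,Q_0)$ of probability mass functions on a finite alphabet. The output of a sensor has law $Q_1$ if the intruder is at its point, and law $Q_0$ otherwise. A binary model has alphabet $\{0,1\}$, detection probability $P_D=Q_1(1)$, and false alarm probability $P_F=Q_0(1)$.

\defn{2.2}{Bhattacharyya Parameters} For a sensor model we put
\[
b=\Big(\sum_y\sqrt{Q_1(y)Q_0(y)}\Big)^2,\qquad a=\ln(1/b).
\]
Thus $b\le1$, with equality only if $Q_1=Q_0$.

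\defn{2.3}{Excess Function} For $n\ge1$ and $x\ge0$, let $h_n(x)=nx-1+(1-x)_+^n$.

\medskip
For $x\le1$, $h_n(x)$ is the mean of $(\rv K-1)_+$, where $\rv K$ is binomial with parameters $n$ and $x$. For $n\ge2$ we have $h_n(0)=h_n'(0)=0$, and $h_n''$ is nonnegative and nonincreasing. Moreover,
\begin{equation}\label{bonf}
\binom n2\Big(x^2-\frac{nx^3}{3}\Big)\le h_n(x)\le\min\Big\{nx,\binom n2x^2\Big\}.
\end{equation}
We use the lower bound for $0\le x\le1$ and the upper bound for all $x\ge0$.

\defn{2.4}{Loss Profile} For $1\le k\le N-2$ and $w>0$, let
\[
W=\frac{\ln N}{\ln\ln N},\qquad
\Gamma=\frac{N(N-1)}{(N-k)(N-k-1)},\qquad
\Psi(w)=\max\Big\{1+\frac{k}{\lceil k/w\rceil},\ \Gamma\Big\}.
\]
The dependence on $N$ and $k$ is left implicit.

\section{Problem Formulation}

\subsection{Placements and Performance Criterion}

A placement on $n$ points is a vector $\bar v=(v_1,\ldots,v_n)$ of nonnegative integers, where $v_i$ is the number of sensors at point $i$. The position of the intruder is uniform on the $n$ points, and the outputs are independent given this position. We write $P_e(\bar v)$ for the smallest error probability of a decision rule that sees all the outputs. It is convenient to use the \emph{error count}
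\[
\cE(\bar v)=nP_e(\bar v).
\]
The error count of $n$ points with $j$ sensors each is denoted by $\cE_j(n)$, with $\cE_j(0)=\cE_j(1)=0$.

\subsection{Likelihood Ratios}

On a fixed alphabet, $P_e(\bar v)$ is continuous in $(Q_1,Q_0)$. To prove an inequality $P_e(\bar k)\le CP_e(\bar v)$ for all models, we may therefore assume that $Q_1$ and $Q_0$ are strictly positive. We make this assumption everywhere except in Theorem 5.1 and Section VI. The formulas of the present section need only $Q_0>0$.

The symbols $\Pr$ and $\E$ refer to the reference measure under which all outputs are independent with law $Q_0$. Let $\rv L_j$ be the product of the ratios $Q_1(y)/Q_0(y)$ over $j$ sensors, with $\rv L_0=1$. Put
\[
g_j(t)=\Pr(\rv L_j>t),\qquad\text{so that}\quad\int g_j\,dt=\E\rv L_j=1 .
\]
For $0<\theta\le1$, Markov's inequality gives $g_j(t)^{1/\theta-1}\le(\E\rv L_j^\theta)^{1/\theta-1}t^{\theta-1}$. Multiplying by $g_j(t)$ and integrating, we obtain
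\begin{equation}\label{mom}
\int g_j^{1/\theta}\,dt\le\theta^{-1}\big(\E\rv L_1^\theta\big)^{j/\theta}.
\end{equation}

\subsection{Calculation of Error Counts}

Let $\rv V_i$ be the likelihood ratio of the sensors at point $i$. These variables are independent, and $\rv V_i$ is distributed as $\rv L_{v_i}$. An optimal rule selects a largest $\rv V_i$, so
\begin{equation}\label{count}
\cE(\bar v)=n-\E\max_i\rv V_i=\E\Big[\sum_i\rv V_i-\max_i\rv V_i\Big]
=\int\E\big(\#\{i:\rv V_i>t\}-1\big)_+\,dt .
\end{equation}
Adding a sensor cannot increase the error count. The count is also \emph{superadditive}: if the points are divided into groups, it is at least the sum of the counts of the groups. This holds because the maximum in (\ref{count}) is at most the sum of the group maxima. Writing $n_j=\#\{i:v_i\le j\}$, we conclude that
\begin{equation}\label{sub}
\cE(\bar v)\ge\cE_j(n)\qquad\text{for all }n\le n_j .
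\end{equation}

For uniform placements, (\ref{count}) gives
\begin{equation}\label{incr}
\cE_j(n)=\int h_n(g_j)\,dt,\qquad
\cE_j(n+1)-\cE_j(n)=\int g_j\big(1-(1-g_j)^n\big)\,dt .
\end{equation}
In particular $\cE_j(2)=\int g_j^2\,dt$. The increments in (\ref{incr}) are at most one, vanish at $n=0$, and are nondecreasing and concave in $n$. Hence $\cE_j(n)$ is convex in $n$, and
\begin{equation}\label{quad}
\cE_j(n)\ge(n-1)\cE_j(2),\qquad
\cE_j(N)\le\frac{N(N-1)}{n(n-1)}\,\cE_j(n)\qquad(2\le n\le N).
\end{equation}

\subsection{Problem Statement}

Let $N\ge2$ and $k\ge1$. We seek the least $R(N,k)\in[1,\infty]$ such that
\[
P_e(\bar v)\ge\frac{P_e(\bar k)}{R(N,k)}
\]
for every sensor model and every placement $\bar v$ of $M=kN$ sensors on $N$ points. The same quantity for binary models only is denoted by $R_{\rm bin}(N,k)$, so $R_{\rm bin}\le R$. The budget constraint will be used in the form
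\begin{equation}\label{budget}
\sum_{j=0}^{k+m}n_j=\sum_{i=1}^N(k+m+1-v_i)_+\ge(m+1)N,\qquad m=0,1,2,\ldots
\end{equation}

For binary sensors there is a reason to leave the uniform placement at every $k$. If $P_D\ge P_F$, any point with the most alarms is an optimal decision under $\bar k$. Choose point $N$ when its first $k-1$ sensors give at least as many alarms as the best other point, and choose that other point otherwise. This rule is optimal and ignores one sensor, which can then be moved. The argument is the curtailment idea of Bechhofer and Kulkarni \cite{BK}; see also \cite{Jennison}. Our concern is the size of the possible gain.

\section{Comparison of Uniform Placements}

This section estimates the change in $\cE_j(n)$ when every point receives more sensors. We begin with the thinning inequality.

\stmt{Lemma 4.1} For all $j,d\ge0$ and all $N,n\ge2$,
\begin{equation}\label{thin}
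\cE_{j+d}(N)\le b^{-d}\int h_N(b^dg_j)\,dt\le b^d\binom N2\cE_j(2),
\end{equation}
and
\begin{equation}\label{thin2}
\frac{\cE_{j+d}(N)}{N}\le\max\Big\{1,\ b^d\,\frac{N-1}{n-1}\Big\}\frac{\cE_j(n)}{n}.
\end{equation}

\begin{IEEEproof}
Write $h=h_N$ and define
\[
H(z)=z^2\int h(g_j/z)\,dt\quad(z>0),\qquad \rv Z=\sqrt{\rv L_d/b^d}.
\]
Then $\E\rv Z=1$ and $\E\rv Z^2=b^{-d}$.

The function $H$ is concave. Indeed, for fixed $x>0$ the derivative of $z^2h(x/z)$ is $x\phi(x/z)$, where $\phi(y)=2h(y)/y-h'(y)$. Since $h''$ is nonincreasing, almost everywhere
\[
y^2\phi'(y)=2\int_0^yuh''(u)\,du-y^2h''(y)\ge0 .
\]
Thus $x\phi(x/z)$ is nonincreasing in $z$.

By independence, $g_{j+d}(t)=\E g_j(t/\rv L_d)$. Jensen's inequality for the probability measure with density $\rv Z$ gives
\[
h(g_{j+d}(t))\le\E\big[\rv Z\,h\big(g_j(t/\rv L_d)/\rv Z\big)\big].
\]
Integrating, rescaling $t$, and using $\rv L_d=b^d\rv Z^2$, we get
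\begin{equation}\label{jensen}
\cE_{j+d}(N)\le b^d\,\E[\rv ZH(\rv Z)].
\end{equation}
By concavity, $\E[\rv ZH(\rv Z)]\le H(\E\rv Z^2)=H(b^{-d})$. This proves the first inequality of (\ref{thin}). The second follows from (\ref{bonf}).

Now put $\beta=b^d$ and $r=\beta(N-1)/(n-1)$. For $0\le u\le1$ we have $1-\beta u\ge(1-u)^\beta$, so
\[
1-(1-\beta u)^{N-1}\le1-(1-u)^{r(n-1)}\le\max\{1,r\}\big(1-(1-u)^{n-1}\big).
\]
Integration over $[0,x]$ gives $h_N(\beta x)/(\beta N)\le\max\{1,r\}\,h_n(x)/n$ for $x\le1$. With (\ref{thin}), this proves (\ref{thin2}).
\end{IEEEproof}

The middle term of (\ref{thin}), divided by $N$, is the error probability with $j$ sensors per point when each of the $N-1$ competitors of the true point is retained independently with probability $b^d$. For binary sensors with $P_D=1$ we have $b=P_F$, and this is exactly the effect of $d$ more sensors. The next lemma gives a bound in the opposite direction.

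\stmt{Lemma 4.2} For all $j,m\ge0$ and $n\ge2$,
\[
\cE_{j+m}(n)\ge\cE_m(2)\,\cE_j(n),\qquad \cE_m(2)\ge\frac{b^m}{5+2ma}.
\]

\begin{IEEEproof}
Let $\rv Y_1,\ldots,\rv Y_n$ be independent copies of $\rv L_m$. For $\bar x\ge0$ put
\[
\Phi(\bar x)=\E\Big[\sum_ix_i\rv Y_i-\max_ix_i\rv Y_i\Big].
\]
This function is concave and positively homogeneous, hence superadditive. The vector $\bar x$ is the integral of the indicator vectors of the sets $A_t=\{i:x_i>t\}$. By (\ref{quad}),
\[
\Phi(\bar x)\ge\int\cE_m(|A_t|)\,dt\ge\cE_m(2)\int(|A_t|-1)_+\,dt=\cE_m(2)\Big(\sum_ix_i-\max_ix_i\Big).
\]
Substituting independent copies of $\rv L_j$ for the $x_i$ and averaging proves the first claim.

With $\beta=b^m$ we have $\sqrt\beta=\int g_m(t)/(2\sqrt t)\,dt$. The range $t<\beta/16$ contributes at most $\sqrt\beta/4$, because $g_m\le1$. So does the range $t>4/\beta$, because $\int g_m\,dt=1$. The Cauchy--Schwarz inequality on the remaining range gives $\beta\le\cE_m(2)\ln(64/\beta^2)$. This implies the second claim.
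\end{IEEEproof}

Inequality (\ref{thin2}) leaves open the possibility that the error count stays nearly constant over many consecutive values of $j$. The next two lemmas exclude this in the two situations where it matters. The first will be used when $k$ is of order $W$, and the second when $k$ is of order $N$.

\stmt{Lemma 4.3} Fix $\delta\in(0,1)$. Consider a sequence of sensor models and integers with $N\to\infty$, $j\to\infty$, and
\[
j\le(1-\delta)k,\qquad k(1+a)=O(\ln N),\qquad ja\ge(1+\delta)\ln N,\qquad N^{1-o(1)}\le n\le N .
\]
Then $\cE_k(N)/\cE_j(n)\to0$.

\begin{IEEEproof}
We bound $\cE_k(N)$ from above in the manner of \cite{Gallager}, and $\cE_j(n)$ from below by tilting, as in \cite{SGB}. Since the model varies with $N$, all estimates are given directly.

\textbf{Choice of the tilt.} Let $\mu(\theta)=\ln\E\rv L_1^\theta$. This function is convex, with $\mu(0)=\mu(1)=0$ and $\mu(1/2)=-a/2$. Hence $-a\le\mu\le0$ on $[1/2,1]$. Let $\theta$ minimize $(\ln N+j\mu(\theta))/\theta$ on this interval, and call the minimum $G$. Then
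\[
G\le2\ln N-ja\le(1-\delta)\ln N .
\]
It follows that $\theta<1$ and $j\mu(\theta)\le-\delta\ln N$.

Put $\sigma=j\mu'(\theta)$ and $I=\theta\sigma-j\mu(\theta)$. The derivative of the minimized function is $(I-\ln N)/\theta^2$. So either $\theta>1/2$ and $I=\ln N$, or $\theta=1/2$ and $I\ge\ln N$. In both cases
\begin{equation}\label{G}
G=\sigma+2(\ln N-I).
\end{equation}

\textbf{Upper bound on $\cE_k(N)$.} By (\ref{bonf}), $h_N(x)\le(Nx)^{1/\theta}$. Using (\ref{mom}) and $k-j\ge\delta j$, we get
\begin{equation}\label{up}
\cE_k(N)\le2e^{G}e^{(k-j)\mu(\theta)/\theta}\le2e^GN^{-\delta^2}.
\end{equation}

\textbf{Lower bound on $\cE_j(n)$.} Let $\Pr_\theta$ and $\E_\theta$ refer to the measure with density $\rv L_j^\theta e^{-j\mu(\theta)}$. Under this measure, $\rv S=\ln\rv L_j$ has mean $\sigma$ and is a sum of $j$ independent copies of a single log-likelihood ratio $\rv X$. Since $\E\rv L_1=1$ and $\mu(\theta)\ge-a$, for $y>0$ we have
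\[
{\Pr}_\theta\big((1-\theta)\rv X>y\big)\le e^{a-y},\qquad {\Pr}_\theta(\rv X<-2y)\le e^{a-y}.
\]
Thus $(1-\theta)\rv X$ and $\rv X_-$ have $L^2$ norms $O(1+a)$. Also $\sigma_+=O(\ln N)$. This follows from the norm bound if $\theta=1/2$, and from $\sigma=G$ otherwise.

Let $\tau=\delta^2/4$. The variance of $(1-\theta)\rv S$ is $O((\ln N)^2/j)$. Hence the event
\[
(1-\theta)|\rv S-\sigma|\le\tau\ln N
\]
has tilted probability tending to one. Next, $\rv Y=\sigma+\tau\ln N-\rv S$ has mean $\tau\ln N$, and the $L^2$ norm of $\rv Y_+$ is at most $\sigma_++\tau\ln N+O(j(1+a))=O(\ln N)$. By Cauchy--Schwarz, $\Pr_\theta(\rv Y>0)$ is bounded away from zero.

For large $N$, the two events therefore occur together with tilted probability at least some constant $c\in(0,1)$. It follows that
\[
e^{-\sigma}\int_0^{e^\sigma}g_j\,dt
=\E\min\{e^{\rv S-\sigma},1\}
=e^{-I}\,\E_\theta\min\big\{e^{(1-\theta)(\rv S-\sigma)},e^{-\theta(\rv S-\sigma)}\big\}
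\ge ce^{-I}N^{-\tau}.
\]
Call the last quantity $x$, and note that $nx\le1$. Jensen's inequality, (\ref{bonf}), and (\ref{G}) give
\[
\cE_j(n)\ge e^\sigma h_n(x)\ge e^\sigma n^2x^2/6\ge e^GN^{-\delta^2/2-o(1)} .
\]
Comparison with (\ref{up}) completes the proof.
\end{IEEEproof}

\stmt{Lemma 4.4} If $N$ exceeds an absolute constant, $j,d\ge1$, and $ja\le N^2$, then
\[
\cE_{j+d}(N)\le b^d\Big(4+\frac{5dN\ln N}{j}\Big)\cE_j(N).
\]

\begin{IEEEproof}
Let $\kappa=b^{-1/4}\,\E\rv L_1^{1/4}$, so that $0<\kappa\le1$.

\textbf{Case 1:} $\kappa^{4j}\le N^{-5}$. By (\ref{mom}) and Lemma 4.2,
\[
\int g_j^4\,dt\le4\kappa^{4j}b^j\le4(5+2N^2)N^{-5}\,\cE_j(2).
\]
Since $Nx^3/3\le x^2/2+N^2x^4/18$, inequality (\ref{bonf}) gives $h_N(x)\ge\binom N2(x^2/2-N^2x^4/18)$ on $[0,1]$. So $\cE_j(N)\ge\frac14\binom N2\cE_j(2)$ for large $N$. Now (\ref{thin}) yields $\cE_{j+d}(N)\le4b^d\cE_j(N)$.

\textbf{Case 2:} $\kappa^{4j}>N^{-5}$. We return to (\ref{jensen}), where $H(1)=\cE_j(N)$ and $\E\sqrt{\rv Z}=\kappa^d$. As $H$ is concave and nonnegative on $(0,\infty)$, we have $H(z)\le4H(1)$ for $z\le4$. By (\ref{bonf}) and (\ref{quad}), $H(z)\le\binom N2\cE_j(2)\le\frac N2H(1)$ for every $z$. Finally,
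\[
\E[\rv Z;\rv Z>4]\le4\,\E\big(\sqrt{\rv Z}-1\big)^2=8(1-\kappa^d)\le8d\ln(1/\kappa)\le\frac{10d\ln N}{j}.
\]
Splitting the expectation in (\ref{jensen}) at $\rv Z=4$ proves the claim.
\end{IEEEproof}

\section{Characterization of the Worst-Case Loss}

We first construct placements that improve on the uniform one. We then show that these improvements are essentially the largest possible.

\stmt{Theorem 5.1} If $k\ge N-1$, then $R_{\rm bin}(N,k)=\infty$. If $1\le k\le N-2$, then
\[
\Gamma\le R_{\rm bin}(N,k)\le R(N,k)\le\binom N2 ,
\]
and $R_{\rm bin}(N,k)\ge(1-o(1))\Psi(W)$ uniformly in $k$. The lower bounds use only sensors with $P_D=1$.

\begin{IEEEproof}
Let $P_D=1$ and $P_F=q\in(0,1)$. Then $\rv L_j$ equals $q^{-j}$ with probability $q^j$, and is zero otherwise. Since $\sum_i\rv V_i-\max_i\rv V_i\le\sum_{i<l}\min\{\rv V_i,\rv V_l\}$, we have
\begin{equation}\label{Z}
\cE_k(N)=q^{-k}h_N(q^k),\qquad \cE(\bar v)\le\sum_{i<l}q^{\max\{v_i,v_l\}} .
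\end{equation}

\textbf{One empty point.} Fix $N$ and $k$ and let $q\to0$, so that $\cE_k(N)\sim\binom N2q^k$. If $k\ge N-1$, we can give at least $k+1$ sensors to each of $N-1$ points. Then $\cE(\bar v)=O(q^{k+1})$, and the ratio is unbounded.

If $k\le N-2$, empty one point and give its sensors to $k$ distinct other points. Then $\cE(\bar v)\le\binom{N-k}2q^k+O(q^{k+1})$, which proves $R_{\rm bin}\ge\Gamma$.

\textbf{Many empty points.} Let $N$ be large, and put
\[
\lambda=\sqrt{\ln\ln N},\qquad q=(\lambda/N)^{1/k},\qquad m=\lceil k/W\rceil .
\]
By (\ref{Z}), $P_e(\bar k)\ge1-1/\lambda$. Place $k+m$ sensors on each of $\lfloor kN/(k+m)\rfloor$ points, and put any remaining sensors anywhere. A rule that decides only among those points shows that
\[
P_e(\bar v)\le\frac m{k+m}+\frac1N+Nq^{k+m}.
\]
Here $m/(k+m)\ge1/(W+1)$, whereas
\[
Nq^{k+m}\le\lambda(\lambda/N)^{1/W}=\frac{\lambda^{1+1/W}}{\ln N}=o(1/W).
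\]
Hence $R_{\rm bin}\ge(1-o(1))(1+k/m)$, uniformly in $k$.

\textbf{Finiteness.} For $k\le N-2$ and any placement, (\ref{budget}) gives $(k+1)n_k\ge N$, so $n_k\ge2$. By (\ref{sub}) and (\ref{quad}), $\cE_k(N)\le\binom N2\cE(\bar v)$ for every sensor model.
\end{IEEEproof}

In particular, $R(N,N-2)=\binom N2$. For the budget $M=N$ of \cite[Theorem 4.1]{MMS}, we obtain $R(2,1)=\infty$ and $R(3,1)=3$. The next theorem covers all other $N$.

\stmt{Theorem 5.2} Let $M=N\ge4$. For every sensor model and every placement $\bar v$,
\[
P_e(\bar v)\ge\tfrac12P_e(1,\ldots,1).
\]
Moreover, $R_{\rm bin}(4,1)=2$, and $R_{\rm bin}(N,1)\to2$ as $N\to\infty$.

\begin{IEEEproof}
The last two claims follow from the inequality and Theorem 5.1. To prove the inequality, let $\bar v$ have $e\ge1$ empty points and $f$ points with one sensor. All other points have at least two sensors, so $2e\ge N-f\ge2$.

\textbf{Case 1:} $f\ge2$. Keep only these $e+f$ points. By (\ref{count}), each empty point after the first adds one to the error count. Giving the first a sensor shows that $\cE(\bar v)\ge e-1+\cE_1(f+1)$. By (\ref{incr}) and (\ref{quad}),
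\[
\cE_1(N)\le N-f-2+\cE_1(f+2)\le2(e-1)+\frac{f+2}{f}\,\cE_1(f+1)\le2\cE(\bar v).
\]

\textbf{Case 2:} $f\le1$. Let $\omega=\E\min\{\rv L_1,1\}$. Jensen's inequality gives $\cE_1(2)\le\omega$. Thus
\begin{equation}\label{r}
\cE_1(N)\le N-r+\binom r2\omega,\qquad1\le r\le N .
\end{equation}
On the other hand, $\max_i\rv V_i\le1+\sum_i(\rv V_i-1)_+$, and therefore
\[
\cE(\bar v)\ge e-1+\sum_{i:v_i\ge1}\E\min\{\rv V_i,1\}.
\]
A point with one sensor contributes $\omega$ to this sum. A point with two sensors contributes at least $\omega^2$.

If $2e>N-f$, then $2\cE(\bar v)\ge N-f-1+2f\omega$, and (\ref{r}) with $r=f+1$ finishes the proof. If $2e=N-f$, exactly $e\ge2$ points have two sensors, so
\[
2\cE(\bar v)\ge N-f-2+2f\omega+4\omega^2 .
\]
Subtract the right side of (\ref{r}) with $r=f+3$ from this lower bound. The difference is $1-3\omega+4\omega^2>0$ for $f=0$, and $(1-2\omega)^2\ge0$ for $f=1$.
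\end{IEEEproof}

For general $k$ the constant $2$ becomes $k+1$. We first prove this up to an additive error.

\stmt{Lemma 5.1} For every sensor model and every placement $\bar v$ of $kN$ sensors on $N\ge2$ points,
\[
\cE_k(N)\le(k+1)\cE(\bar v)+2(k+1)^2N^{1-1/(3k)} .
\]

\begin{IEEEproof}
Put $\delta=N^{-1/(3k)}$, $T=N/\delta$, and $p=\E[\rv L_k;\rv L_k\le T]$. Keep only the $n=n_k$ points with $v_i\le k$. Complete each of them with $d_i=k-v_i$ fictitious sensors, and let $\rv A_i$ be the likelihood ratio of all $k$ sensors at point $i$. The budget constraint gives $\sum_id_i\ge N-n$.

At each point, mark a sensor whose individual likelihood ratio is largest, breaking ties uniformly and independently. Call the point \emph{masked} if its marked sensor is fictitious. By exchangeability, this event has probability $d_i/k$ and is independent of $\rv A_i$. Let $\rv U$ be the number of unmasked points, and let $\nu=n-\E\rv U=\sum_id_i/k$. Then
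\begin{equation}\label{nu}
N-\E\rv U\le(k+1)\nu .
\end{equation}

At a masked point, let $\rv Y_i$ be the product of the ratios of the unmarked fictitious sensors. A union bound over the identity of the marked sensor gives
\[
\E[\rv A_i;\ i\text{ masked},\ \rv Y_i<\delta]\le k\delta .
\]

Suppose that $i$ is masked, $\rv A_i\le T$, and $\rv Y_i\ge\delta$. We claim that the ratio $\rv V_i$ of its real sensors is at most $N\delta$. This is clear if $\rv V_i\le1$. Otherwise $k\ge2$, and the marked ratio is at least $\rv V_i^{1/(k-1)}$. Then $\rv V_i^{k/(k-1)}\le T/\delta$, so $\rv V_i\le N^{1-1/k}\delta^{-2}=N\delta$.

Let $\rv J$ be the first index that maximizes $\rv V_i$. By the claim,
\[
\rv A_{\rv J}\le\max_{i\text{ unmasked}}\rv A_i
+\sum_{i\text{ masked}}\rv A_i\big(\chi_{(\rv A_i>T)}+\chi_{(\rv Y_i<\delta)}\big)
+\rv A_{\rv J}\,\chi_{(\rv V_{\rv J}\le N\delta)},
\]
where $\chi$ is an indicator and an empty maximum is zero. The fictitious ratios have mean one and are independent of the real ones. Hence $\E\rv A_{\rv J}=\E\rv V_{\rv J}$, and the last term has mean at most $N\delta$. Given the set of masked points, the $\rv A_i$ are independent copies of $\rv L_k$. Taking expectations, we get
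\[
\E\rv V_{\rv J}\le\E[\rv U-\cE_k(\rv U)]+(1-p)\nu+(k+1)N\delta .
\]
Since $\cE(\bar v)\ge n-\E\rv V_{\rv J}$, this gives
\begin{equation}\label{mask}
\cE(\bar v)\ge\E\,\cE_k(\rv U)+p\nu-(k+1)N\delta .
\end{equation}

For $r<N$, the increment $\cE_k(r+1)-\cE_k(r)$ equals $\E\min\{\rv L_k,\rv B\}$, where $\rv B$ is the maximum of $r$ further independent copies of $\rv L_k$. It is at most
\[
p+\Pr(\rv L_k>T)\,\E\rv B\le p+r/T\le p+\delta .
\]
By (\ref{nu}), it follows that $\cE_k(N)\le\E\,\cE_k(\rv U)+(k+1)p\nu+N\delta$. Combining this with (\ref{mask}) proves the lemma.
\end{IEEEproof}

We can now prove the main lower bound.

\stmt{Theorem 5.3} For every $\eta>0$ there is an $N_0$ with the following property. For all $N\ge N_0$, all $1\le k\le N-2$, every sensor model, and every placement $\bar v$ of $kN$ sensors on $N$ points,
\[
P_e(\bar v)\ge\frac{P_e(\bar k)}{(1+\eta)\,\Psi\big((1+\eta)W\big)} .
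\]

\begin{IEEEproof}
Put $w=(1+\eta)W$. If the theorem fails, there is a sequence of instances with $N\to\infty$ and strictly positive $Q_1,Q_0$ such that
\begin{equation}\label{contra}
\rho:=\frac{\cE_k(N)}{\cE(\bar v)}>(1+\eta)\Psi(w).
\end{equation}
Positivity makes $\rho$ finite, and $\rho>1$ implies $a>0$. We pass to subsequences freely.

\medskip
\textbf{Case A: $k$ is constant.} It suffices to show that $\rho\le k+1+o(1)$. If $b$ is bounded away from zero, then $\cE_k(N)/N$ is bounded away from zero by (\ref{quad}) and Lemma 4.2. Lemma 5.1 then gives the claim. If $n_k\ge3N/4$, then (\ref{sub}) and (\ref{quad}) give $\rho\le16/9+o(1)$. So we may assume that $b\to0$ and $n_k<3N/4$.

Let $n=n_{k-1}$ and $f=n_k-n$. By (\ref{budget}), $N\le n_k+kn$. Thus $n\ge N/(4k)$ and $N-f\le(k+1)n$. Put $N'=1+\lfloor(n-1)/b\rfloor$, so that $N'/N\to\infty$. Convexity of $\cE_k(\cdot)$, followed by (\ref{thin2}) with $N'$ in place of $N$ and $d=1$, gives
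\[
\frac{\cE_k(N)-\cE_k(f)}{N-f}\le\frac{\cE_k(N')}{N'-f}\le(1+o(1))\frac{\cE_{k-1}(n)}{n}.
\]
Therefore, by superadditivity,
\[
\cE_k(N)\le\cE_k(f)+(k+1+o(1))\,\cE_{k-1}(n)\le(k+1+o(1))\,\cE(\bar v).
\]
This contradicts (\ref{contra}).

\medskip
\textbf{A counting inequality for $k\to\infty$.} In the remaining cases $\rho\ge\min\{k,w\}/2\to\infty$. Fix $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)<1+\eta$, and set
\begin{equation}\label{m}
m=\Big\lfloor\frac{(1-\gamma)\ln\rho}{a}\Big\rfloor .
\end{equation}
We estimate each term of (\ref{budget}). If $n_{k+m}\ge2$, then (\ref{sub}), Lemma 4.2, and (\ref{quad}) give
\[
\Big(\frac{n_{k+m}-1}{N}\Big)^2\le\frac1{\rho\,\cE_m(2)}\le\frac{5+2\ln\rho}{\rho^\gamma}\to0 .
\]
So the terms $n_{k+1},\ldots,n_{k+m}$ sum to $o((m+1)N)$.

Next let $0\le d\le k$, and suppose that $n=n_{k-d}\ge2$. By (\ref{sub}) and (\ref{thin2}), either $\rho\le N/n$ or $\rho\le b^dN^2/(n-1)^2$. By (\ref{sub}), (\ref{quad}), and (\ref{thin}), we also have $\rho(n-1)\le N^2b^d$. Consequently
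\begin{equation}\label{nd}
(n_{k-d}-1)_+\le\min\Big\{\frac{N^2b^d}{\rho},\ \frac N\rho+\frac{Nb^{d/2}}{\sqrt\rho}\Big\}
\le\frac N\rho\min\{1,Nb^d\}+\frac{Nb^{d/2}}{\sqrt\rho}.
\end{equation}
Comparison with integrals gives
\[
\sum_{d=0}^k\min\{1,Nb^d\}\le1+\min\Big\{k,\frac{1+\ln N}a\Big\},\qquad
\sum_{d\ge0}b^{d/2}\le1+\frac2a=O(m+1).
\]
Inserting these estimates in (\ref{budget}) and dividing by $N$, we obtain
\begin{equation}\label{master}
(1-o(1))(m+1)\le\frac kN+\frac1\rho\min\Big\{k,\frac{1+\ln N}a\Big\}.
\end{equation}

\medskip
\textbf{Case B: $k\to\infty$ and $k/N=o(m+1)$.} Now (\ref{master}) becomes
\begin{equation}\label{B}
\rho\le\frac{1+o(1)}{m+1}\min\Big\{k,\frac{\ln N}a\Big\}.
\end{equation}
In particular $\rho\le(1+o(1))k$, which contradicts (\ref{contra}) if $k\le w$. By (\ref{m}) and (\ref{B}), we also have $(1-\gamma)\rho\ln\rho\le(1+o(1))\ln N$. Hence $\rho\le(1+o(1))W/(1-\gamma)$, which contradicts (\ref{contra}) if $k/W\to\infty$.

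We are left with $w<k\le CW$ for a constant $C$. Here $\rho\ge W/2$, so $\ln\rho\ge(1-o(1))\ln\ln N$. By (\ref{B}), $a=O(\ln\ln N)$, and thus $k(1+a)=O(\ln N)$.

\textbf{Case B.1:} $ka\le(1+\gamma)\ln N$. For large $N$,
\[
m+1>\frac{1-\gamma}{1+\gamma}\cdot\frac{k\ln\rho}{\ln N}\ge\frac kw .
\]
Since $m+1$ is an integer, (\ref{B}) gives $\rho\le(1+o(1))k/\lceil k/w\rceil$. This contradicts (\ref{contra}).

\textbf{Case B.2:} $ka>(1+\gamma)\ln N$. Fix $\delta>0$ with $\delta<1/(4C)$ and $(1-\delta)(1+\gamma)>1+\delta$. Lemma 4.3 applies with $j=\lfloor(1-\delta)k\rfloor$ and $n=\lceil N/W^2\rceil$. It shows that eventually $\cE_j(n)>\cE_k(N)>\cE(\bar v)$. By (\ref{sub}), $n_j<n$, and so $n_0+\cdots+n_j=o(N)$.

In deriving (\ref{master}), we therefore need (\ref{nd}) only for the at most $\delta k+1$ indices $d<k-j$. The minimum in (\ref{master}) can then be replaced by $\delta k$. This gives $\rho\le(1+o(1))\delta k\le(1+o(1))W/4$, contrary to $\rho\ge W/2$.

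\medskip
\textbf{Case C: $k/N\ge c(m+1)$ for a constant $c>0$.} Then $k\ge cN$, $m$ is bounded, and $\rho\ge W/2$. By (\ref{m}), $a\ge c'\ln\ln N$ for a constant $c'>0$. In particular $b\to0$. Put $s=N/\sqrt\rho$. We claim that
\begin{equation}\label{C}
\sum_{d=1}^k(n_{k-d}-1)_+=o(s).
\end{equation}

By (\ref{nd}), each term is at most $s/\sqrt\rho+s\sqrt b=o(s)$. The terms with $d\ge2\ln N/a$ are integers not exceeding $1/\rho$, so they vanish. We may therefore assume $a<2\ln N$, and there are at most $2\ln N$ nonzero terms.

Let $d_0=\lceil5/c'\rceil$ and $j=k-d_0$. Then $b^{d_0}\le(\ln N)^{-5}$, and for large $N$ we have $j\ge cN/2$ and $ja\le N^2$. If $n_j\ge2$, then Lemma 4.4, (\ref{quad}), and (\ref{sub}) give
\[
\cE_k(N)\le O\big((\ln N)^{-4}\big)\,\cE_j(N)\le O\big((\ln N)^{-4}\big)\frac{N^2}{(n_j-1)^2}\,\cE(\bar v).
\]
Thus $(n_j-1)_+=O(s/(\ln N)^2)$. Since $n_{k-d}$ is nonincreasing in $d$, the terms with $d\ge d_0$ sum to $O(s/\ln N)$. Only a bounded number of terms precede them, so (\ref{C}) holds.

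Inequality (\ref{budget}), with $0$ in place of $m$, now gives $n_k\ge N-k-o(s)$. From $\rho>\Gamma$ and $N-k\ge2$ we get $s\le\sqrt2\,(N-k)\le3(N-k-1)$. Hence
\[
n_k(n_k-1)\ge(1-o(1))(N-k)(N-k-1).
\]
By (\ref{sub}) and (\ref{quad}), $\rho\le(1+o(1))\Gamma$. This contradicts (\ref{contra}) and completes the proof.
\end{IEEEproof}

The threshold $N_0$ depends only on $\eta$. It does not depend on $k$, on the size of the alphabet, or on how small the error probability is. Combining Theorems 5.1 and 5.3 and letting $\eta$ tend to zero gives the asymptotics announced in the Introduction.

\stmt{Corollary 5.1} Let $N\to\infty$ with $1\le k=k(N)\le N-2$. Both $R(N,k)$ and $R_{\rm bin}(N,k)$ are asymptotic to
\begin{itemize}
\item $k+1$, if $k\le W$;
\item $xW/\lceil x\rceil$, if $k/W\to x\in(0,\infty)$ and $x$ is not an integer;
\item $\max\{W,\Gamma\}$, if $k/W\to\infty$.
\end{itemize}
If $k/W$ tends to a positive integer $x$, both lie between $(1-o(1))xW/(x+1)$ and $(1+o(1))W$.

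\section{Examples}

We take $P_D=1$ and $P_F=q$, and order the points so that $v_1\ge\cdots\ge v_N$. An optimal rule selects the first point that has no silent sensor. Therefore
\[
\cE(\bar v)=N-\sum_{i=1}^N\prod_{l<i}(1-q^{v_l}).
\]

\stmt{Example 6.1} $(M,N)=(4,4)$. Here
\[
\cE(1,1,1,1)=6q-4q^2+q^3,\qquad \cE(2,1,1,0)=3q+2q^2-3q^3+q^4 .
\]
The ratio exceeds $1.97$ at $q=0.01$ and tends to $2$ as $q\to0$. By Theorem 5.2, no sensor model and no placement give a ratio above $2$.

\stmt{Example 6.2} $(M,N)=(80,10)$ and $(M,N)=(90,10)$. With $80$ sensors, the placement $(9,\ldots,9,8,0)$ improves on $(8,\ldots,8)$ by a factor tending to $45$ as $q\to0$. By Theorem 5.1, this is the exact worst case. With $90$ sensors, the advantage of $(10,\ldots,10,0)$ over $(9,\ldots,9)$ is unbounded.

\stmt{Example 6.3} $M=2N$, with $N$ divisible by $3$ and $q=N^{-2/5}$. Since $Nq^2\to\infty$, the uniform placement has error probability tending to one. Now put three sensors on each of $2N/3$ points. Since $Nq^3\to0$, the error probability tends to $1/3$. By Corollary 5.1, the factor $3$ is asymptotically the largest possible.

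\section{Conclusions}

We have quantified the suboptimality of the uniform placement found in \cite{MMS}. For identical, conditionally independent sensors and a uniform prior, optimizing the placement of $N$ sensors on $N\ge4$ points can at best halve the error probability. For $kN$ sensors, the largest gain is finite exactly when $k\le N-2$. We have determined its first-order asymptotics throughout that range, apart from the transitions just above the integer multiples of $\ln N/\ln\ln N$. In the ranges determined, two constructions with binary sensors are asymptotically extremal: one abandons a fraction of the points, and the other abandons a single point. The shape of the transitions, the exact value of $R(N,1)$ for each $N\ge5$, and budgets that are not multiples of $N$ are not settled here.

\begin{thebibliography}{10}

\bibitem{MMS}
W.~A. Malik, N.~C. Martins, and A.~Swami, ``Optimal sensor placement for intruder detection,'' arXiv:1109.5466, 2011.

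\bibitem{Tognetti}
K.~P. Tognetti, ``An optimal strategy for a whereabouts search,'' \emph{Operations Research}, vol.~16, no.~1, pp.~209--211, 1968.

\bibitem{Kadane}
J.~B. Kadane, ``Optimal whereabouts search,'' \emph{Operations Research}, vol.~19, no.~4, pp.~894--904, 1971.

\bibitem{FP}
P.~I. Frazier and W.~B. Powell, ``Paradoxes in learning and the marginal value of information,'' \emph{Decision Analysis}, vol.~7, no.~4, pp.~378--403, 2010.

\bibitem{Leme}
R.~Paes Leme, C.~Stein, Y.~Teng, and P.~Worah, ``Allocating variance to maximize expectation,'' arXiv:2502.18463, 2025.

\bibitem{NAV}
S.~Nitinawarat, G.~K. Atia, and V.~V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Automatic Control}, vol.~58, no.~10, pp.~2451--2464, 2013.

\bibitem{Gallager}
R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Information Theory}, vol.~11, no.~1, pp.~3--18, 1965.

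\bibitem{SGB}
C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Information and Control}, vol.~10, no.~1, pp.~65--103, 1967.

\bibitem{BK}
R.~E. Bechhofer and R.~V. Kulkarni, ``Closed adaptive sequential procedures for selecting the best of $k\ge2$ Bernoulli populations,'' in \emph{Statistical Decision Theory and Related Topics III}, vol.~1. Academic Press, 1982.

\bibitem{Jennison}
C.~Jennison, ``Equal probability of correct selection for Bernoulli selection procedures,'' \emph{Communications in Statistics -- Theory and Methods}, vol.~12, no.~24, pp.~2887--2896, 1983.

\end{thebibliography}

\end{document}
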